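# Pruning Weighted-Majority Safely: How Fast Can a Learner Speed Up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum (1997) observed that Weighted-Majority gets faster with experience if trailing experts are discarded, but that discarding them forfeits its worst-case guarantee. This paper studies how much of the speedup can be had with the guarantee intact, measuring cost by the number of experts evaluated. We give a randomized algorithm for $n$ experts whose expected regret is $O(\sqrt{t\log n})$ at all times $t$, on every fixed sequence. If one expert has the least conditional expected loss on every trial, and expert $i$ is worse by at least $\Delta_i$, then the algorithm evaluates

$$1+O\Big(\sum_i \frac1{\log n+\Delta_i^2t}\Big)$$

experts in expectation on trial $t$. The sum is optimal up to a constant factor. For every profile of gaps at most $1/128$, there is an i.i.d. source on which any algorithm with such a regret bound needs this many evaluations, averaged over each doubling interval after the first $O(\log n)$ trials. A second algorithm assumes only a known horizon. With high probability it has regret $\tilde O(\sqrt t)$, and it checks any expert that has *ever* trailed the leader by $G$ at rate $\tilde O(t/G^2)$.

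**Keywords:** Weighted-Majority, pruning, specialists, limited advice

## 1. Introduction

The randomized Weighted-Majority algorithm predicts nearly as well as the best of $n$ experts on any sequence of examples. Its regret after $t$ trials is $O(\sqrt{t\log n})$, which is the best possible order (Littlestone and Warmuth, 1994; Cesa-Bianchi et al., 1997). To achieve this, it evaluates every expert on every trial.

In experiments on calendar scheduling, Blum (1997) found that much of this work could be saved by discarding experts of low weight. He proved that, for fixed experts on i.i.d. data, a timid rule probably retains the best expert and an aggressive rule probably retains a nearly best one. Racing and elimination methods rest on the same kind of assumption (Maron and Moore, 1994; Even-Dar et al., 2006). As he pointed out, the assumption did not hold in his application, and without it a discarded expert may turn out to be the best. One is left choosing between an algorithm that is safe and one that speeds up.

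This paper makes three contributions. First, we give an algorithm that keeps the optimal order of worst-case regret, and that speeds up at an explicit rate when the identity of the best expert is stable. Second, we prove that this rate is optimal up to a constant factor as a function of the gaps, provided they are at most a small constant. Third, we give a variant whose speedup can be bounded on arbitrary sequences, at the price of logarithmic factors.

### 1.1. Summary

The idea is to treat a lead over an expert as something the learner can spend. Checking an expert on a random fraction $p$ of $t$ trials measures its total loss to within about $\sqrt{t/p}$. A learner that is $G$ ahead can afford an error comparable to $G$, so it can afford $p\approx t/G^2$. The difficulty is that the lead is known only through these same checks. A confidence interval around it would cost logarithmic factors, so our first algorithm uses none.

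For an expert with gap $\Delta>0$, our bound sums over $H$ trials to

$$O\big(\Delta^{-2}\ln(1+\Delta^2H/\ln n)\big).$$

For comparison, a deficit of $\Delta t$ reaches Blum's timid threshold only after order $\Delta^{-2}\ln n$ trials. For horizons polynomial in $n$, our bound is therefore of no larger order than the work done before that rule discards the expert. The growth with $\ln H$ is the price of safety, and Theorem 2 shows that it is unavoidable.

The closest earlier model is *prediction with limited advice*. With $M$ evaluations per trial, Seldin et al. (2014) prove a regret bound of $O(\sqrt{(n/M)t\ln n})$ and a lower bound of $\Omega(\sqrt{(n/M)t})$. Thune and Seldin (2018) show that the regret in that model can adapt to easy data. These works fix the number of evaluations, whereas we fix the guarantee and let the number of evaluations adapt. As a by-product, Theorem 1 gives regret $O(\sqrt{t(n/M+\ln n)})$ when a budget of $M+1$ evaluations need only hold in expectation.

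Our work is also related to bandit algorithms that do well on both stochastic and adversarial data (Bubeck and Slivkins, 2012; Zimmert and Seldin, 2021). These evaluate one expert per trial, so their worst-case regret is at least of order $\sqrt{nt}$. Other work saves different resources: labels (Cesa-Bianchi et al., 2005; Castro et al., 2023), memory (Peng and Rubinstein, 2023), or the number of distinct experts followed (*A Few Experts Suffice*, 2026).

## 2. The learning problem

There are $n\ge2$ experts. On trial $t$ an adversary assigns each expert $i$ a loss $\ell_t(i)\in[0,1]$. The losses may depend on the history $\mathcal F_{t-1}$, but not on the learner's random choices in the current trial. The learner picks an expert $I_t$ to follow and suffers its loss. It then sees the losses of only those experts that it *polls*, one of which is $I_t$.

We write

$$r_t(i)=\ell_t(I_t)-\ell_t(i),\qquad R_t(i)=\sum_{s\le t}r_s(i),\qquad L_t(i)=\sum_{s\le t}\ell_s(i).$$

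Thus $R_t(i)$ is the regret to expert $i$. For a sequence fixed in advance, $\max_i \mathbf E R_t(i)$ is the usual expected regret.

We say that the losses have *gaps* $\Delta_1,\dots,\Delta_n\ge0$ if there is an expert $j$ such that

$$\mathbf E[\ell_t(i)-\ell_t(j)\mid\mathcal F_{t-1}]\ge\Delta_i\qquad\text{for all }i,t.\tag{1}$$

This is the kind of condition used by Wei and Luo (2018). Two features of the setting deserve comment.

1. Condition (1) includes Blum's i.i.d. model. It also allows arbitrary dependence among the experts, and any drift that preserves the advantage of $j$. The learner is not told $j$, the gaps, or whether (1) holds.

2. We assume that an expert can be evaluated on demand. If the experts are themselves learners, the cost of keeping them trained is not counted.

We use $C$ for absolute constants, $x^+=\max(x,0)$, $x^-=\max(-x,0)$, and $\|X\|_4=(\mathbf EX^4)^{1/4}$.

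## 3. Description of the algorithms

Both algorithms follow a random expert, chosen according to weights. Independently, they *check* each expert $i$ with some probability $p_i$, and use its loss for an update only if it is checked. The experts polled are those checked and the one followed.

### 3.1. Soft-Prune: spending a lead

Soft-Prune has two parameters, $\lambda\ge\ln(2n)$ and $0\le\epsilon\le1/4$. Put $\Lambda_t=\lambda+\epsilon^2t$. The basic choice is $\lambda=\ln(2n)$ and $\epsilon=0$. A positive $\epsilon$ is the counterpart of aggressive pruning, and tolerates an extra loss of $O(\epsilon)$ per trial.

Each expert has a *margin* $m(i)$, initially 0. It estimates the learner's lead over that expert, plus the regret the learner is prepared to concede.

For the first $T_1=\lceil64\lambda\rceil$ trials, the algorithm follows expert 1 and checks no one. Later trials are divided into epochs $(T,2T]$, for $T=T_1,2T_1,4T_1,\dots$. Within an epoch, write $\Lambda=\Lambda_T$ and

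$$A=8\sqrt{T\Lambda},\qquad b=8\sqrt{T/\Lambda},\qquad \eta=12/b.$$

Define

$$\phi(m)=\begin{cases}m^{-2}&m\ge b,\\ b^{-2}e^{2(1-m/b)}&m<b,\end{cases}
\qquad
p(m)=\begin{cases}\max\{64T/m^2,\ 64/T\}&m>8\sqrt T,\\ 1&m\le8\sqrt T.\end{cases}$$

At the start of the epoch, every margin below $A$ is raised to $A$. Each trial then proceeds as follows.

1. Follow expert $i$ with probability proportional to $w_i=-\phi'(m(i))$.
2. Check each expert $i$ with probability $p_i=p(m(i))$.
3. For each checked expert, add $(\eta-r_t(i))/p_i$ to $m(i)$.

Taking the weights from the derivative of a potential is standard (Cesa-Bianchi and Lugosi, 2003), and polynomially decaying weights come from the bandit literature (Audibert and Bubeck, 2010). Here the exponential part of $\phi$ controls the regret, and the polynomial part counts the checks.

Within an epoch, nothing about an expert changes unless it is checked. We can therefore keep the weights in a binary tree of partial sums, and the geometrically distributed times of the next checks in a priority queue. With unit-cost real operations and sampling, this takes $O(\log n)$ time per poll and $O(n)$ time per epoch.

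### 3.2. Ratchet: treating experts as specialists

The second algorithm treats an unchecked expert as one of Blum's specialists that has abstained. Its weight update is a standard one for specialists (Freund et al., 1997; Blum and Mansour, 2007), with a separate learning rate for each expert (Gaillard et al., 2014). What we add is a rule for deciding how often each expert sleeps.

Given a horizon $H\ge2$ and $\delta\in(0,1)$, let

$$J=\lceil2\log_2H\rceil+1,\qquad K=\ln(6nJ/\delta).$$

Each expert has a *budget* $B$, initially $2K$, a *scale* $\tau$, initially $4K$, and an estimated lead $c$, initially 0. Its checking probability and learning rate are

$$p=K\tau/B^2,\qquad \alpha=B/\tau.$$

An expert's history is divided into *stints*. Each stint begins with weight $W=1$ and counter $Q=0$.

On trial $t$, Ratchet follows an expert chosen with probability proportional to $W/B$. For each checked expert $i$, with $r=r_t(i)$, it sets

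$$W\leftarrow W(1+\alpha r),\qquad c\leftarrow c-r/p,\qquad Q\leftarrow Q+\alpha^2r^2.$$

It then applies two rules, in order, to every expert.

- **Rescale.** If $Q\ge3K$, double $\tau$, and then set $B\leftarrow\max(B,\sqrt{K\tau})$.
- **Bank.** If $c+\sqrt{Kt}\ge40JB$, double $B$, and then set $\tau\leftarrow\max(\tau,2B)$.

If either rule fires, the expert begins a new stint. Both rules preserve $\sqrt{K\tau}\le B\le\tau/2$, so always $p\le1$ and $\alpha\le1/2$.

Notice that banking a lead *resets* the trailing expert's weight to 1. If that expert later improves, the learner starts following it before the lead is used up. This is why a budget never has to be lowered.

## 4. Theoretical results

### 4.1. Bounds for Soft-Prune

THEOREM 1 *(Safe pruning) For every $t$, Soft-Prune satisfies the following.*

*(a) Against any adversary, $\mathbf ER_t(i)\le80\sqrt{t\Lambda_t}$ for every expert $i$.*

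*(b) Against any adversary, the expected number of polls on trial $t$ is at most $1+14n/\Lambda_t$.*

*(c) Under condition (1), the expected number of polls on trial $t$ is at most*

$$1+C\sum_{i=1}^n\frac1{\Lambda_t+\Delta_i^2t}.$$

We need three lemmas. Fix an epoch $(T,2T]$. Let $m_T(i)$ be the margin after the initial raise, and let $m_s(i)$, for $s>T$, be the margin after trial $s$. Put $\Phi_s=\sum_i\phi(m_s(i))$.

Since $1\le\Lambda\le5T/64$ and $T\ge64$, we have

$$16\le b\le8\sqrt T\le A,\qquad A\ge64,\qquad \eta\le1,\qquad \eta T=3A/16.$$

From the definitions,

$$p(m)\le64T\phi(m)+64/T.\tag{2}$$

Also, a minimum is at most a geometric mean, so whenever $p(m)<1$,

$$\frac1{p(m)}=\min\Big\{\frac{m^2}{64T},\frac T{64}\Big\}\le\frac m{64}.\tag{3}$$

LEMMA 1 *Against any adversary, for $T\le s\le2T$ and every $i$,*

$$\mathbf E\Phi_s\le2\,\mathbf E\Phi_T\le2n/A^2
\qquad\text{and}\qquad
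\mathbf E\exp(m_s(i)^-/A)\le e.$$

**Proof:** Let $h(m)=\max(m,b)$. The function $\phi$ is continuously differentiable, with $\phi'=-2\phi/h$, and $\phi''\le6\phi/h^2$ away from $b$. Within distance $h(m)/8$ of $m$, the value of $h$ is at least $7h(m)/8$, so the value of $\phi$ is at most $e^{2/7}\phi(m)$. Since $6e^{2/7}(8/7)^2<12$, Taylor's theorem gives

$$\phi(m+x)\le\phi(m)+\phi'(m)x+6\phi(m)x^2/h(m)^2\qquad\text{for }|x|\le h(m)/8.$$

An update has size at most $2/p$. This is within the stated range, by $b\ge16$ if $p=1$ and by (3) otherwise. So, given the losses and the expert followed, the expected change in one expert's potential is at most

$$wr-w\eta+\frac{24\phi}{ph^2},\qquad\text{where }w=2\phi/h.$$

If $p=1$, the last term is at most $24\phi/(hb)=w\eta$. If $p<1$, then $ph^2\ge64T$, and the last term is at most $3\phi/(8T)$.

The sum $\sum_iw_ir_t(i)$ has mean zero over the choice of $I_t$. Hence $\mathbf E\Phi$ grows by a factor of at most $1+3/(8T)$ per trial. All margins start at $A$ or above, which proves the first claim.

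For the second claim, $\exp(2m^-/b)\le1+b^2\phi(m)$, so

$$\mathbf E\exp(2m_s(i)^-/b)\le1+2n\le e^{2\Lambda}.$$

Now use $A=\Lambda b$ and Jensen's inequality with the power $1/(2\Lambda)$. □

In particular, $\mathbf Em_s(i)^-\le A$. Since $x^4\le24e^x$ for $x\ge0$, we also have $\|m_s(i)^-\|_4\le3A$.

The next two lemmas assume (1). Define

$$\rho_s=\mathbf E[r_s(j)\mid\mathcal F_{s-1}]\in[0,1],\qquad P_s=\sum_{T<u\le s}\rho_u.$$

Both lemmas study a process whose increment $\xi$ is the change in one margin $m$, plus a predictable term of absolute value at most 1. If $Z$ indicates that the expert is checked, then $|\xi|\le2Z/p+1$. Thus $|\xi|\le3/p$, and the conditional mean of $\xi^2$ is at most $9/p$. By (3) and the lower bounds on $A$, for any predictable $\sigma\ge\max(m,A)$,

$$|\xi|\le\frac{3\sigma}{64},\qquad \mathbf E[\xi^2\mid\text{past}]\le\frac{9\sigma^2}{64T}.\tag{4}$$

We first show that the learner rarely loses much more than $A$ to the best expert.

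LEMMA 2 *Under (1), in every epoch, $\|P_{2T}\|_4\le40A$.*

**Proof:** The process

$$N_s=m_s(j)+P_s+\eta(2T-s)$$

is a martingale, and $N_s\ge m_s(j)$. Apply (4) with $\sigma=\max(N_s,A)$. By Taylor's theorem, the conditional expected increase of $(N_s^+)^4$ in one trial is at most

$$6\Big(\frac{67\sigma}{64}\Big)^2\frac{9\sigma^2}{64T}\le\frac{\sigma^4}T\le\frac{(N_s^+)^4+A^4}T.$$

So $\mathbf E(N_s^+)^4+A^4$ grows by a factor of at most $e$ over the epoch. Writing $x=\|m_T(j)\|_4/A$ and using $e^{1/4}<1.3$, we get

$$\|N_{2T}^+\|_4\le1.3\,(x+19/16)A.$$

The next epoch has $A'\ge\sqrt2A$, and expert $j$ starts it with margin at most $N_{2T}^++A'$. The corresponding ratio therefore satisfies $x'\le0.92x+2.1$. In the first epoch $x=1$, so by induction $x\le27$ in every epoch.

Finally, $P_{2T}\le N_{2T}^++m_{2T}(j)^-$. The norm of the right side is at most $1.3(27+19/16)A+3A\le40A$. □

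Next we show that an inferior expert ends the epoch with a large margin, in the sense needed to bound its checking probability.

LEMMA 3 *Under (1), in every epoch and for every $i$,*

$$\mathbf E\big[\max(m_{2T}(i),A)^{-2}\big]\le\frac{41^2e}{(A+\Delta_iT)^2}.$$

**Proof:** Let

$$Y_s=m_s(i)+P_s+\Delta_i(2T-s).$$

Its increment on trial $s$ has conditional mean $\eta+\mathbf E[\ell_s(i)-\ell_s(j)\mid\mathcal F_{s-1}]-\Delta_i$, which is nonnegative. Also $Y_s\ge m_s(i)$ and $Y_T\ge A+\Delta_iT$.

Stop the process when it first falls below $A$, or at time $2T$ if it never does. Call the stopped value $Y$. Before stopping, (4) applies with $\sigma=Y_s$, so in particular $Y>0$.

For $|x|\le3/64$ we have $(1+x)^{-4}\le1-4x+14x^2$. The expected inverse fourth power of the stopped process therefore grows by a factor of at most $1+2/T$ per trial, and

$$\mathbf EY^{-4}\le e^2(A+\Delta_iT)^{-4}.$$

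We claim that

$$\frac1{\max(m_{2T}(i),A)}\le\frac{1+P_{2T}/A}{Y}.$$

This is immediate if $Y<A$. Otherwise $Y=m_{2T}(i)+P_{2T}$, which is at most $\max(m_{2T}(i),A)(1+P_{2T}/A)$. Square the inequality, take expectations, and apply Cauchy–Schwarz and Lemma 2. □

**Proof of Theorem 1:** The first $T_1$ trials use one poll each. They contribute at most $\min(t,T_1)\le\sqrt{65\lambda t}$ to the regret. Now let $t$ lie in the epoch $(T,2T]$.

(a) The update to $m(i)$ on trial $s$ has the same expectation as $\eta-r_s(i)$. So the expected regret after trial $T_1$ equals the expected total of the raises, plus the total of the $\eta$'s, minus $\mathbf Em_t(i)$.

By Lemma 1, the expected raise at the start of an epoch is at most twice that epoch's value of $A$. The values of $A$ grow by a factor of at least $\sqrt2$ per epoch. Hence the expected regret after trial $T_1$ is at most

$$\frac{2+3/16}{1-2^{-1/2}}A+A\le8.5A\le68\sqrt{t\Lambda_t}.$$

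Adding the initial trials gives (a).

(b) By (2) and Lemma 1, the expected number of checks is at most

$$128T\,\mathbf E\Phi_T+64n/T.\tag{5}$$

This is at most $2n/\Lambda+5n/\Lambda$, and $\Lambda_t\le2\Lambda$.

(c) In the first epoch $t\le130\lambda$, so the claim follows from (b). In a later epoch, Lemma 3 applied to the preceding epoch gives

$$\mathbf E\Phi_T\le C\sum_i\frac1{T\Lambda_T+\Delta_i^2T^2}.$$

Substitute this into (5). The term $64n/T$ is absorbed because $\Lambda_T+\Delta_i^2T\le2T$. Since $t\le2T$, the claim follows. □

### 4.2. A matching lower bound

The lower bound holds for a larger class of learners. A learner may poll experts adaptively, see their predictions before making its own, and predict any label it likes. In particular, it may take a vote. It may also know the source of the data.

Fix numbers $\Delta_t(i)\in[0,1/4]$ and consider the following source. Each label is a fair bit. Independently of everything else, expert $i$ predicts 0 and 1 with probability $1/2-\Delta_t(i)$ each, and otherwise predicts some third string. The loss is 1 for a mistake and 0 otherwise, so expert $i$ has expected loss $1/2+\Delta_t(i)$.

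THEOREM 2 *(The price of safety) Suppose a learner has expected regret at most $R>0$ after $2T$ trials on every fixed sequence. Fix an expert $i$, let $\Gamma=\sum_{t\le2T}\Delta_t(i)$, and suppose $\Gamma+R\le T/32$. Then, on the source above, the expected number of trials in $(T,2T]$ on which $i$ is polled is at least*

$$\min\Big\{\frac T4,\ \frac{T^2}{512(\Gamma+R)^2}\Big\}.$$

**Proof:** Let $F$ be the number of such trials, and put $\gamma=4(\Gamma+R)/T\le1/8$. Define a second source, with expectation $\mathbf E'$, by changing only expert $i$, and only during $(T,2T]$. It now predicts the correct bit with probability $1/2-\Delta_t(i)+\gamma$ and the incorrect bit with probability $1/2-\Delta_t(i)-\gamma$.

Under the second source, the other experts still reveal nothing about the label or about the prediction of $i$. The learner therefore errs with probability at least $1/2$ on each trial, except when it polls $i$ during $(T,2T]$. In that case it errs with probability at least $1/2-\gamma$.

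The learner's expected loss is thus at least $T-\gamma\mathbf E'F$, while that of expert $i$ is $T+\Gamma-\gamma T$. The regret bound gives $\gamma(T-\mathbf E'F)\le\Gamma+R$, so $\mathbf E'F\ge3T/4$.

If $\mathbf EF\ge T/4$ we are done. Otherwise the two distributions of the learner's observations have total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$.

To bound this entropy from above, list each trial's label before its polls and apply the chain rule. Only polls of $i$ in $(T,2T]$ contribute. Each contributes at most the corresponding $\chi^2$ divergence, which is at most $16\gamma^2$ because the two altered probabilities are at least $1/8$. Hence $16\gamma^2\,\mathbf EF\ge1/2$, as required. □

COROLLARY 1 *Let $\Delta_1,\dots,\Delta_n\in[0,1/128]$, with at least one equal to 0. There is an i.i.d. source satisfying (1) with the following property. Suppose a learner has expected regret at most $a\sqrt{t\Lambda_t}$ at all times on every fixed sequence, where $a\ge1$. Then, whenever $a\sqrt{2T\Lambda_{2T}}\le T/64$, its expected number of polls per trial, averaged over $(T,2T]$, is at least*

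$$\frac1{4096a^2}\sum_{i=1}^n\frac1{\Lambda_T+\Delta_i^2T}.$$

**Proof:** Apply Theorem 2 to each $i$, with $\Delta_t(i)=\Delta_i$ and $R=a\sqrt{2T\Lambda_{2T}}$. Here $\Gamma=2\Delta_iT\le T/64$ and $(\Gamma+R)^2\le8a^2T(\Lambda_T+\Delta_i^2T)$. □

When $\epsilon=0$, the condition on $T$ holds for all $T\ge8192a^2\lambda$. So, apart from the single poll of the expert followed, Theorem 1(c) is tight on every later doubling interval.

### 4.3. Bounds for Ratchet

We now drop condition (1). Define

$$G_t(i)=\max_{s\le t}\big(L_s(i)-\min_jL_s(j)\big),\qquad V_t(i)=\sum_{s\le t}r_s(i)^2.$$

The first quantity is the largest deficit that expert $i$ has ever had. For 0/1 losses, the second counts the trials on which exactly one of the learner and expert $i$ made a mistake. Put $D_t(i)=G_t(i)+\sqrt{Kt}$.

THEOREM 3 *(Pruning on arbitrary sequences) Against any adversary, with probability at least $1-\delta$, the following holds for all $1\le t\le H$ and all $i$. Ratchet has regret $R_t(i)\le141\sqrt{Kt}$, and its checking probability for expert $i$ after trial $t$ is at most*

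$$CKJ^2\,\frac{V_t(i)+D_t(i)}{D_t(i)^2}.$$

Since $V_t(i),G_t(i)\le t$, this rate is $\tilde O(t/G_t(i)^2)$, where $\tilde O$ hides factors logarithmic in $n$, $H$ and $1/\delta$. The bound holds even if expert $i$ has since taken the lead. An expert is expensive only if it has never trailed by much and it often differs from the learner.

**Proof:** We use Ville's inequality: a nonnegative supermartingale ever exceeds $e^K$ times its initial value with probability at most $e^{-K}$. For the analysis, halt the run if some expert is about to begin stint $J+1$. We will see that this does not happen on the event constructed below.

*The weights stay small.* Add up the weights of the first $J$ stints of all experts, counting a future stint as 1 and a finished stint at its final weight. Since $p\alpha=K/B$, the expected change in this sum on a trial is the expectation of $K\sum_i(W_i/B_i)r_t(i)$. This is zero by the choice of $I_t$. So, except with probability $nJe^{-K}$, every weight stays at most $e^K$.

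*Each stint costs a constant times its budget.* Fix a stint, and let $Z$ indicate a check. In what follows, sums run over the trials of the stint so far. For any function $f$ fixed at the start of the stint,

$$\exp\Big(\sum Zf(r)-p\sum(e^{f(r)}-1)\Big)$$

is a supermartingale, because $Z$ is independent of $r$ given the past. So, except with probability $e^{-K}$, throughout the stint,

$$\sum Zf(r)\le K+p\sum(e^{f(r)}-1).\tag{6}$$

Write

$$X=\sum r,\qquad \hat X=\sum Zr/p,\qquad U=p\alpha^2\sum r^2=\frac K\tau\sum r^2.$$

Put $x=\alpha r\in[-1/2,1/2]$, and apply (6) to the five functions $x$, $-x$, $-\ln(1+x)$, $-x^2$ and $x^2$. For these, $e^f-1$ is at most $x+x^2$, $-x+x^2$, $-x+2x^2$, $-x^2/2$ and $2x^2$, respectively. We obtain

$$|\hat X-X|\le\frac BK(K+U),\qquad X\le\frac BK(\ln W+K+2U),$$

$$U\le2Q+2K,\qquad Q\le K+2U.$$

The total failure probability, over all stints and including the bound on the weights, is at most $6nJe^{-K}=\delta$. Assume from now on that no failure occurs.

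Since $Q\le3K+1/4$ always, we have $U\le9K$. Thus, at every moment of every stint,

$$|\hat X-X|\le10B,\qquad X\le20B.\tag{7}$$

When Rescale fires, $Q\ge3K$ forces $U\ge K$, so $\sum r^2\ge\tau$ before the doubling. It follows that, after every trial,

$$\tau\le2\max(V_t(i),B).\tag{8}$$

Budgets never decrease, and $-c$ is the sum of the $\hat X$'s over all stints. Summing (7) therefore gives, in terms of the current budget,

$$|c+R_t(i)|\le10JB,\qquad R_t(i)\le20JB.\tag{9}$$

*There are at most $J$ stints.* Rescale fires only when $\tau\le H$, so it fires at most $\log_2H$ times. When Bank fires, (9) gives

$$40JB\le t+10JB+\sqrt{Kt}\le2H+11JB.$$

Hence $B\le H$, and Bank also fires at most $\log_2H$ times. Beginning stint $J+1$ would require at least $J>2\log_2H$ firings, so the run is never halted.

*The regret.* We may assume $t\ge K$, since otherwise $R_t(i)\le t\le\sqrt{Kt}$. Let $s\le t$ be the last trial on which Bank fired for expert $i$. Let $B^*$ be the budget it produced, and $c_s$ the estimated lead at that time. Then

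$$c_s\ge20JB^*-\sqrt{Kt}.$$

If Bank has never fired, this holds with $s=B^*=c_s=0$.

Consider the stints up to trial $t$ whose budget exceeds $B^*$. One of them may be the initial stint, with budget $2K\le2\sqrt{Kt}$. The others were begun by Rescale after trial $s$, and have budget $\sqrt{K\tau}$. Their scales double, and each is at most $2t$, so these budgets sum to at most $5\sqrt{Kt}$. All the budgets together therefore sum to at most $JB^*+7\sqrt{Kt}$.

Apply the first part of (7) to the stints up to trial $s$, and the second part to the later ones. This gives

$$R_t(i)\le-c_s+20\big(JB^*+7\sqrt{Kt}\big)\le141\sqrt{Kt}.$$

*The checking probability.* On one trial, $c+\sqrt{Kt}$ rises by at most $1/p+\sqrt K\le B$. The Bank rule therefore ensures that $c+\sqrt{Kt}<40JB$ after every trial.

Let $B$ be the budget after trial $t$. By (9), we have $\sqrt{Kt}\le70JB$, and $-R_u(i)\le50JB$ for all $u\le t$. For any expert $j$ and any $u\le t$,

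$$L_u(i)-L_u(j)=R_u(j)-R_u(i)\le141\sqrt{Kt}+50JB.$$

Thus $D_t(i)\le10^4JB$. By (8), $p\le2K(V_t(i)/B^2+1/B)$, and the theorem follows. □

## 5. Summary and conclusions

A learner that keeps a worst-case guarantee cannot forget a trailing expert, but it can check that expert very rarely. When the best expert is stable, a total checking rate of order $\sum_i1/(\log n+\Delta_i^2t)$ suffices for the optimal order of regret. For small gaps, no smaller function of the gaps suffices. On arbitrary sequences, a deficit continues to reduce the checking rate even after the expert has recovered.

These results have limits. The lower bound uses independent experts, and correlated experts can be cheaper, as the role of $V_t(i)$ in Theorem 3 suggests. Soft-Prune's guarantee is in expectation, while Ratchet's high-probability guarantee costs logarithmic factors that we have not shown to be necessary. The constants are not optimized, and we report no experiments. It remains open to find the best rate for a general dependence structure, and to handle experts whose training is the main cost.
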